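# The Price of Sharing a Budget across Multiple Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo, Honorio and Morgan studied a learner who divides a budget $C$ among $m$ experiments with unequal per-sample costs and a common optimal hypothesis. They assumed Rademacher complexity $O(n^{-1/2})$ and left slower rates open. For complexity at most $an^{-\beta}$, we determine how much is lost by dividing the budget, compared with the guarantees the experiments would have if each received all of it. For $\beta=1/2$ the loss is a constant factor. For $\beta<1/2$ we find the optimal rate for every cost vector, and the worst-case loss is of order $(\log m)^\beta$. For linear predictors in an arbitrary normed space, the loss is far smaller but still unbounded. For every $a>1$, its worst-case order is exactly $a^{\alpha(m)}$, where $\alpha$ is the inverse Ackermann function. Empirical risk minimization with a fixed allocation attains the upper bounds, and the lower bounds hold against adaptive sampling.

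## 1 Introduction

When no single experiment determines a hypothesis, a limited budget must be spread over several. Guo, Honorio and Morgan [5] modeled this with $m$ distributions that share an optimal hypothesis, per-sample costs $c_1,\dots,c_m$, and a budget $C$. Suppose that the Rademacher complexity of $n$ samples is $O(n^{-\beta})$. Spending everything on experiment $j$ would guarantee excess loss $O((c_j/C)^\beta)$ on that experiment. A natural benchmark for the average excess loss is therefore

$$\Lambda=\frac1m\sum_{j=1}^m\Big(\frac{c_j}{C}\Big)^{\beta}.$$

For $\beta=1/2$, the bound of [5] has order $\sqrt m\,\Lambda$. The case $\beta<1/2$ is the first open direction listed there.

Later work on costly data also concerns square-root rates. Mohri et al. [12] attain order $\Lambda$ for convex problems by importance-sampled gradient descent, and prove a lower bound. Harding, Singh and Kandasamy [7] treat mean estimation and classes of finite pseudo-dimension when the sources are mixtures of groups.

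Unequal costs lead to unequally weighted samples, while Rademacher complexity controls only equal weights. This distinction is classical in Banach space theory. Equal-norm type 2 implies type 2 (James [8]), but Tzafriri [15] showed that the implication fails for type $p<2$. Han and Wellner [6] bound randomly weighted empirical processes through Lorentz norms of the weights. Ackermann growth appears in Bellenot's analysis of Tsirelson's space [2], which Johnson and Naor [9] applied to dimension reduction.

In this paper we answer the question of [5] with matching upper and lower bounds, summarized in Table 1. The main construction is a single norm under which no learner of linear predictors stays within a constant factor of $\Lambda$. We determine the largest possible gap up to a constant factor, including the base of the exponential. As a by-product we obtain the sharp quantitative form of Tzafriri's theorem on type, which to our knowledge is also new.

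## 2 Preliminaries

We use the model of [5]. The hypothesis set $\mathcal F$ consists of loss functions $h:\mathcal Z\to[0,1]$. The experiments are distributions $\mathcal D_1,\dots,\mathcal D_m$ on $\mathcal Z$, and one hypothesis $h^*\in\mathcal F$ minimizes $\mathbb E_{\mathcal D_j}[h]$ for every $j$. The error of $h$ is

$$d_m(h,h^*)=\frac1m\sum_{j=1}^m\big(\mathbb E_{\mathcal D_j}[h]-\mathbb E_{\mathcal D_j}[h^*]\big).$$

Given $n_j$ samples $z_{j,i}$ from each $\mathcal D_j$, the *empirical minimizer* $\hat h$ minimizes $\sum_{j,i}h(z_{j,i})/(mn_j)$. We make the usual assumptions that it exists and that suprema are measurable. It needs a sample from every experiment, so we assume throughout that the costs are positive and

$$\sum_{j=1}^m c_j\le C/3.\tag{1}$$

A general *learner* may randomize, and may choose each experiment after seeing all earlier samples. It spends at most $C$ and outputs a member of $\mathcal F$. The minimax error is

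$$\mathcal M=\inf_{\text{learners}}\ \sup_{\mathcal D_1,\dots,\mathcal D_m}\mathbb E\,d_m(\text{output},h^*),$$

where the supremum is over experiments with a common minimizer.

Fix $\beta\in(0,1/2]$ and put $p=1/(1-\beta)$ and $q=1/\beta$. The letter $\sigma$ denotes independent uniform signs. Our complexity assumption is

$$\mathbb E_\sigma\sup_{h\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_ih(z_i)\le an^{-\beta}\qquad\text{for all }n\text{ and }z_1,\dots,z_n\in\mathcal Z.\tag{2}$$

The points in (2) may come from different experiments. Section 4.1 shows what happens if they may not.

A normed space $\mathcal X$ has *constant $a$* if

$$\mathbb E\Big\|\sum_{i=1}^n\sigma_ix_i\Big\|\le an^{1/p}\qquad\text{for all }n\text{ and }\|x_1\|,\dots,\|x_n\|\le1.\tag{3}$$

This property is known as equal-norm type $p$. It is condition (2) for the linear predictors $x\mapsto\langle w,x\rangle$ with $\|w\|_*\le1$ and $\|x\|\le1$.

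Finally, define $A_1(s)=2s$ and $A_{t+1}(s)=A_t^{(s)}(1)$, where the superscript denotes iteration. Thus $A_2(s)=2^s$, and $A_3(s)$ is a tower of $s$ twos. For integers $s\ge3$, let

$$\alpha(m,s)=\min\{t\ge1:A_t(s)\ge m\},\qquad \alpha(m)=\alpha(m,3).$$

This is a version of Tarjan's two-parameter inverse Ackermann function [14]. For fixed $s$, it tends to infinity with $m$.

## 3 Results

We begin with $\beta=1/2$, as a point of comparison. The following theorem combines the central limit argument from [8] with a cost-weighted two-point bound of the kind used in [12].

**Theorem 1.** *Suppose (2) holds with $\beta=1/2$. The allocation $n_j=\lceil Cc_j^{-1/2}/(2\sum_k\sqrt{c_k})\rceil$ is within budget and gives $\mathbb E\,d_m(\hat h,h^*)\le6a\Lambda$. Conversely, there is a class with $a=1/2$ such that $\mathcal M\ge\Lambda/16$ for all costs and budgets satisfying (1).*

(See Appendix A.1.)

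The other lower bounds rest on one lemma. Write $\bar h(z)=h(z)-\inf_{h'\in\mathcal F}h'(z)$.

**Lemma 1.** *Let a finite set $I$ be partitioned into blocks $B$, and let $z_i^+,z_i^-\in\mathcal Z$ for $i\in I$. Assume that:*

1. *for every $\theta\in\{\pm\}^I$, some $h^\theta\in\mathcal F$ has $\bar h^\theta(z_i^{\theta_i})=0$ for all $i$;*
2. *$\frac12\big(\bar h(z_i^+)+\bar h(z_i^-)\big)\ge\Delta_B$ for all $h\in\mathcal F$ and $i\in B$;*
3. *all hypotheses agree at some point $z_0$.*

*Assign to the blocks disjoint sets of experiments, with block $B$ receiving $m_B$ experiments of cost at least $c_B$. If*

$$\sum_B|B|c_B\ge2C\qquad\text{and}\qquad m_B\Delta_B\ge\lambda\,\frac{|B|c_B}{C}\quad\text{for all }B,$$

*then $\mathcal M\ge\lambda/m$.*

*Proof.* Draw $\theta$ uniformly. An experiment assigned to $B$ draws $i$ uniformly from $B$ and returns $z_i^{\theta_i}$. We also reveal $i$. Unassigned experiments return $z_0$. Then $h^\theta$ is a common minimizer, and

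$$d_m(h,h^\theta)=\frac1m\sum_B\frac{m_B}{|B|}\sum_{i\in B}\bar h(z_i^{\theta_i}).$$

Give each $i\in B$ the price $c_B$. The observed indices have total price at most $C$, so the unobserved ones have total price at least $C$. Given the observations and the learner's randomness, every unobserved sign is uniform. Each unobserved $i\in B$ therefore contributes at least $\lambda c_B/(mC)$ to the conditional expected error. ∎

For $\beta<1/2$, the benchmark must be replaced by a Lorentz quasi-norm of the costs. Order them so that $c_1\ge\dots\ge c_m$, and define

$$\Psi=\frac1{mC^\beta}\Bigg(\sum_{r=0}^{\lfloor\log_2m\rfloor}\big(2^rc_{2^r}^\beta\big)^{\frac1{1+\beta}}\Bigg)^{1+\beta}.$$

**Theorem 2.** *Let $\beta<1/2$. Under (2), an allocation depending only on $\beta$, $C$ and the costs gives $\mathbb E\,d_m(\hat h,h^*)\le3a\Psi$. Conversely, there is a class satisfying (2) with $a=1/(2\sqrt{1-2\beta})$ such that $\mathcal M\ge\Psi/56$ for all $m$ and all costs and budgets satisfying (1). Moreover,*

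$$\Lambda\le\Psi\le2(1+\log_2m)^\beta\Lambda,$$

*and the right-hand order is attained by $c_j=j^{-1/\beta}$.*

(See Appendix A.2.)

Linear predictors behave differently. A weighted sum of inputs is again a vector, so (3) can be applied to sums, then to sums of sums, and so on. Each application costs a factor $a$. The next lemma bounds the number of applications needed.

Call $Y=\sum_i\sigma_ix_i$ a *piece of mass $\mu$* if $\mathbb E\|Y\|\le\mu^{1/p}$ and $\sum_i\|x_i\|^p\le\mu$. Such a sum is also a piece of any larger mass. Distinct pieces always use disjoint sets of signs.

**Lemma 2.** *Let $\mathcal X$ have constant $a>1$, and let $s\ge3$ be an integer. Consider pieces $Y_l$ with masses at most $3/s$ and total mass at most $1$. If at most $m$ of the masses are below $1/s$, then*

$$\mathbb E\Big\|\sum_lY_l\Big\|\le Ka^{\alpha(m,s)},$$

*where $K$ depends only on $a$.*

(See Appendix A.3.)

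Now let $\mathcal F$ consist of the losses $(x,y)\mapsto L(y,\langle w,x\rangle)$ with $\|w\|_*\le W$, where $L$ is 1-Lipschitz in its second argument. As in [5], each experiment may have its own input radius: $\|x\|\le X_j$ under $\mathcal D_j$, with $X_j>0$. Put

$$\Lambda_X=\frac1m\sum_{j=1}^mX_j\Big(\frac{c_j}C\Big)^\beta,\qquad n_j=\Bigg\lceil\frac{C\,X_jc_j^{\beta-1}}{2\sum_kX_kc_k^\beta}\Bigg\rceil.\tag{4}$$

By (1), this allocation costs at most $C/2+C/3$. It also satisfies

$$\frac{X_j}{mn_j}\le2\Lambda_X\Big(\frac{c_j}C\Big)^{1/p}.\tag{5}$$

**Theorem 3.** *Let $\mathcal X$ have constant $a>1$, and suppose that $\max_jc_j\le C/s$ for an integer $s\ge3$. With the allocation (4),*

$$\mathbb E\,d_m(\hat h,h^*)\le K\,a^{\alpha(m,s)}\,W\Lambda_X,$$

*where $K$ depends only on $a$.*

(See Appendix A.4.)

By (1), the choice $s=3$ is always allowed. Our main result is that no learner can improve on the factor $a^{\alpha(m,s)}$.

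**Theorem 4.** *For every $\beta\in(0,1/2)$ and $a>1$, there are a normed space $\mathcal X$ with constant $a$ and a number $\kappa=\kappa(a,\beta)>0$ with the following property. Take $W=X_j=1$ and $L(y,y')=(1-yy')/2$ with $y\in\{\pm1\}$. For all $m\ge1$, $s\ge3$ and $C>0$, there are costs satisfying (1) and $\max_jc_j\le C/s$ such that*

$$\mathcal M\ge\kappa\,a^{\alpha(m,s)}\,\Lambda.$$

(See Appendix A.5.)

The loss in Theorem 4 is the classification loss of [5]. The two theorems have the following geometric counterpart.

**Corollary 1.** *Let $1<p<2$ and $a>1$. Every space with constant $a$ satisfies*

$$\mathbb E\Big\|\sum_{i=1}^n\sigma_ix_i\Big\|\le Ka^{\alpha(n)}\Big(\sum_{i=1}^n\|x_i\|^p\Big)^{1/p},$$

*where $K$ depends only on $a$. In the space of Theorem 4, this is sharp for every $n$, up to a factor depending only on $a$ and $p$.*

(See Appendix A.6.)

**Table 1.** Worst-case order of $\mathcal M/\Lambda$ for fixed $a>1$ and $\beta$.

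| Assumption | Order | Reference |
|---|---|---|
| Complexity bound within each experiment only | $m^\beta$ | Section 4.1 |
| (2) with $\beta=1/2$ | $1$ | Theorem 1 |
| (2) with $\beta<1/2$ | $(\log m)^\beta$ | Theorem 2 |
| Linear predictors, (3) with $\beta<1/2$ | $a^{\alpha(m)}$ | Theorems 3 and 4 |

## 4 Examples

### 4.1 Complexity Bounds That Hold Only within Each Experiment

Let all costs equal $1$, and put $N=\lceil2C/m\rceil\le3C/m$. Take $m$ disjoint blocks of $N$ indices and the losses $h(i,y)=(1-yg(i))/2$, where $y=\pm1$ and $|g|\le N^{-\beta}$. Any $n$ points from one block have empirical Rademacher complexity at most

$$\tfrac12N^{-\beta}\min\{1,\sqrt{N/n}\}\le\tfrac12n^{-\beta}.$$

Apply Lemma 1 with $z_i^\pm=(i,\pm1)$ and one experiment per block, so that $z_0$ is not needed. We may take $\Delta_B=N^{-\beta}/2$ and $\lambda=mN^{-\beta}/6$. Every learner then has worst-case error at least $m^\beta\Lambda/11$. Spending equally on all experiments attains this order.

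Thus the factor $\sqrt m$ in [5] cannot be removed under the assumptions of that paper's general theorems.

### 4.2 Some Learning Problems

**Linear predictors ($L_2/L_2$ and $L_\infty/L_1$ norms).** In dimension $l$, condition (3) holds with $\beta=1/2$ and with $a=1$ or $a=\sqrt{2\log(2l)}$, respectively. Combining (5) with (7) and (8) of the appendix gives error at most $6aW\Lambda_X$. For these examples, the factor $\sqrt m$ can be removed.

**Power-law costs.** Let $c_j=j^{-\rho}$ with $\rho\ge0$, and let $\beta<1/2$. If $\rho\ne1/\beta$, the sum defining $\Psi$ is geometric and $\Psi\asymp\Lambda$. If $\rho=1/\beta$, then

$$\Lambda\asymp\frac{\log m}{mC^\beta},\qquad\Psi\asymp\frac{(\log m)^{1+\beta}}{mC^\beta}.$$

This gap persists for arbitrarily large budgets.

**Linear predictors with large budgets.** If $C$ buys $\lceil\log_2m\rceil$ samples of the most expensive experiment, we may take $\alpha(m,s)\le2$ in Theorem 3. The unbounded factor in Theorem 4 is therefore a finite-budget effect.

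## 5 Concluding Remarks

The exponent $1/2$ assumed in [5] is the only one at which (2) guarantees that dividing the budget costs a constant factor. At slower rates the worst-case price is a power of $\log m$ for general classes, and $a^{\alpha(m)}$ for linear predictors. The common minimizer does not remove either price.

Theorem 2 is sharp for each cost vector, whereas Theorem 4 chooses the costs and uses a specially built norm. A sharp rate for linear predictors at each cost vector remains to be found.

## A Detailed Proofs

The empirical loss of $\hat h$ is at most that of $h^*$, and the latter is unbiased. Symmetrization therefore gives, for every fixed allocation,

$$\mathbb E\,d_m(\hat h,h^*)\le2\,\mathbb E\sup_{h\in\mathcal F}\sum_{j,i}\frac{\sigma_{j,i}\,h(z_{j,i})}{mn_j}.\tag{6}$$

The contraction principle [10] states that $\mathbb E\sup_{u\in U}\sum_i\sigma_i\varphi_i(u_i)\le\mathbb E\sup_{u\in U}\sum_i\sigma_iu_i$ for bounded $U\subset\mathbb R^n$ and 1-Lipschitz $\varphi_i$. For linear predictors, it turns (6) into

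$$\mathbb E\,d_m(\hat h,h^*)\le2W\,\mathbb E\Big\|\sum_{j,i}\frac{\sigma_{j,i}\,x_{j,i}}{mn_j}\Big\|.\tag{7}$$

### A.1 Proof of Theorem 1

**Upper bound.** Fix points $z_i$ and weights $\lambda_i>0$. Apply (2) to a sample containing $\lceil N\lambda_i^2\rceil$ copies of $z_i$, and let $N\to\infty$. The central limit theorem gives

$$\mathbb E\sup_h\sum_i\lambda_ig_ih(z_i)\le a\|\lambda\|_2$$

for independent standard Gaussians $g_i$. The expectations converge because the supremum is a Lipschitz function of a vector with bounded second moments. Writing $g_i=\sigma_i|g_i|$ and applying Jensen's inequality, we get

$$\mathbb E\sup_h\sum_i\lambda_i\sigma_ih(z_i)\le\sqrt{\pi/2}\;a\|\lambda\|_2.\tag{8}$$

The same argument applies to linear functionals under (3). By (5) with $X_j=1$, the weights in (6) have Euclidean norm at most $2\Lambda$. The error is thus at most $4\sqrt{\pi/2}\,a\Lambda\le6a\Lambda$.

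**Lower bound.** Take $h_w(y)=(1-wy)/2$ with $w\in[-1,1]$ and $y=\pm1$. Consider the two instances in which experiment $j$ has mean $\pm\Delta_j$, with a common sign and $\Delta_j=\frac14\sqrt{c_j/C}$. The errors of $w$ in these instances are $\Lambda(1\mp w)/8$.

One sample from experiment $j$ has Kullback–Leibler divergence

$$\Delta_j\log\frac{1+\Delta_j}{1-\Delta_j}\le\frac83\Delta_j^2=\frac{c_j}{6C}.$$

By the chain rule, the two laws of the transcript have divergence at most $1/6$. By Pinsker's inequality, their total variation distance is below $1/2$. The average of the two expected errors is therefore at least $\Lambda/16$. ∎

### A.2 Proof of Theorem 2

For $0\le r\le\lfloor\log_2m\rfloor$, define

$$\psi_r=(2^rc_{2^r}^\beta)^{1/(1+\beta)},\qquad C_r=\frac{C\psi_r}{\sum_k\psi_k},\qquad\nu_r=\frac{C_r}{c_{2^r}}.$$

Substitution gives

$$2^r\nu_r^{-\beta}=m\Psi\,C_r/C.\tag{9}$$

Since $\nu_r$ is proportional to $(2^r/c_{2^r})^{1/(1+\beta)}$, we also have $\nu_{r+1}\ge2^{2/3}\nu_r\ge\frac32\nu_r$.

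**Upper bound.** Give each experiment with $2^r\le j<2^{r+1}$ the sample size $n=\lceil\nu_r/2^{r+1}\rceil$. The total cost is at most $C/2+C/3$. Within this group the weights in (6) are equal. By (2), the group contributes at most

$$\frac{2a(2^rn)^{1-\beta}}{mn}\le\frac{2^{1+\beta}a}{m}\,2^r\nu_r^{-\beta}.$$

Summing over $r$ and using (9) gives $2^{1+\beta}a\Psi\le3a\Psi$.

**Lower bound.** On $\{0,1,2,\dots\}\times\{\pm1\}$, take all losses

$$h(i,y)=\frac{1-yg(i)}2,\qquad g(0)=0,\quad|g(i)|\le i^{-\beta}\ \text{ for }i\ge1.$$

Suppose that a sample of size $n$ contains index $i$ exactly $k_i$ times. At most $n$ of the $k_i$ are nonzero. By Cauchy–Schwarz, the empirical Rademacher complexity is at most

$$\frac1{2n}\sum_{i\ge1}i^{-\beta}\sqrt{k_i}\le\frac1{2\sqrt n}\Big(\sum_{i=1}^ni^{-2\beta}\Big)^{1/2}\le\frac{n^{-\beta}}{2\sqrt{1-2\beta}}.$$

Discard the values of $r$ with $\nu_r<1$. Their $C_r$ sum to at most $\sum_jc_j\le C/3$. For the remaining $r$, lay out consecutive blocks $B_r$ of positive integers, starting from $1$, with $|B_r|=\lceil3\nu_r\rceil\le4\nu_r$. By the geometric growth of $\nu_r$, every index in $B_r$ is at most $12\nu_r$.

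Assign to $B_r$ the experiments with $2^{r-1}<j\le2^r$, and put $c_{B_r}=c_{2^r}$. Then $\sum_r|B_r|c_{B_r}\ge3\cdot\frac23C=2C$. The three conditions of Lemma 1 hold with $z_i^\pm=(i,\pm1)$ and $\Delta_{B_r}=(12\nu_r)^{-\beta}/2$. By (9),

$$m_{B_r}\Delta_{B_r}\ge\frac{2^r\nu_r^{-\beta}}{4\sqrt{12}}\ge\frac{m\Psi}{16\sqrt{12}}\cdot\frac{|B_r|c_{B_r}}C.$$

Hence $\mathcal M\ge\Psi/56$. Shrinking all $g$ by a common factor gives any smaller $a$, with a proportional lower bound.

**Comparison with $\Lambda$.** Because the costs are ordered,

$$\sum_jc_j^\beta\le\sum_r\psi_r^{1+\beta}\le2\sum_jc_j^\beta.$$

Let $R=1+\lfloor\log_2m\rfloor$. Then $(\sum_r\psi_r)^{1+\beta}$ lies between $\sum_r\psi_r^{1+\beta}$ and $R^\beta\sum_r\psi_r^{1+\beta}$, which gives the stated inequalities. For $c_j=j^{-1/\beta}$, every $\psi_r$ equals $1$ and $\sum_jc_j^\beta\le R$, so $\Psi\ge R^\beta\Lambda$. ∎

### A.3 Proof of Lemma 2

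**Step 1: merging random sums.** Let $Z_1,\dots,Z_k$ be sums of the form $\sum_i\sigma_ix_i$ over disjoint sets of signs. Suppose that each has $\mathbb E\|Z_l\|\le r$ and $\sum_i\|x_i\|^2\le\rho^2$. We claim that

$$\mathbb E\Big\|\sum_lZ_l\Big\|\le ak^{1/p}(r+2\rho).\tag{10}$$

By symmetry, we may multiply the $Z_l$ by fresh signs $\sigma_l'$. As in the usual proof of multiplier inequalities [6, 10], write

$$\sum_l\sigma_l'Z_l=\int_0^\infty\sum_{l:\|Z_l\|>\tau}\sigma_l'\frac{Z_l}{\|Z_l\|}\,d\tau.$$

Condition (3) and Jensen's inequality bound the expected norm by

$$a\int_0^\infty\Big(\sum_l\mathbb P[\|Z_l\|>\tau]\Big)^{1/p}d\tau.$$

Changing $\sigma_i$ changes $\|Z_l\|$ by at most $2\|x_i\|$. McDiarmid's inequality [11] thus gives $\mathbb P[\|Z_l\|>r+\tau]\le e^{-\tau^2/(2\rho^2)}$. Since $p\le2$, the integral is at most $k^{1/p}(r+\sqrt\pi\rho)$. This proves (10).

In particular, consider pieces with masses in $[u/2,u]$ and total mass $\mu$. There are at most $2\mu/u$ of them, and we may take $r=\rho=u^{1/p}$. Hence

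$$\mathbb E\Big\|\sum_lY_l\Big\|\le6a\mu^{1/p}.\tag{11}$$

**Step 2: widening the range of masses.** Put $M_t=2^{t^2}$, $K_1=6a$ and $K_{t+1}=a(1+4^{-t})(K_t+2)$. Dividing the recursion by $a^{t+1}$ shows that

$$K_t\le e^{1/3}\Big(6+\frac2{a-1}\Big)a^t.$$

We prove the following by induction on $t$. For every integer $s\ge1$ and every $v>0$, pieces with masses in $[v/A_t(s),\,v/s]$ and total mass $\mu$ satisfy

$$\mathbb E\Big\|\sum_lY_l\Big\|\le K_t(\mu+M_tv)^{1/p}.\tag{12}$$

The case $t=1$ follows from (11). For the step from $t$ to $t+1$, put $u=v/s$ and $s_i=A_t^{(i)}(1)$. Then $s_0=1$ and $s_s=A_{t+1}(s)$. The $s$ intervals

$$[\,u/A_t(s_i),\ u/s_i\,],\qquad0\le i<s,$$

therefore cover all the masses. Assign each piece to one interval containing its mass.

Every mass is at most $u$. Within each interval, we can thus greedily form groups of total mass between $M_{t+1}u$ and $(M_{t+1}+1)u$, leaving at most one lighter group. The total number of groups is

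$$k\le\frac{\mu}{M_{t+1}u}+s=\frac{\mu+M_{t+1}v}{M_{t+1}u}.$$

Let $U=(M_{t+1}+1+M_t)u\le(1+4^{-t})M_{t+1}u$. Apply the induction hypothesis with $(s_i,u)$ in place of $(s,v)$. It shows that the sum of each group has expected norm at most $K_tU^{1/p}$. We may also take $\rho=U^{1/p}$. Now (10) bounds the whole sum by

$$a(K_t+2)(kU)^{1/p}\le K_{t+1}(\mu+M_{t+1}v)^{1/p},$$

which proves (12).

**Step 3: conclusion.** Take $t=\alpha(m,s)$ and $v=1/M_t$. The masses in $(v/s,3/s]$ fall into at most $t^2+2$ dyadic ranges. By (11), those pieces contribute at most $6a(t^2+2)$.

At most $m$ pieces remain. Raise any of their masses that lie below $v/A_t(s)$ to that value. Since $A_t(s)\ge m$, the total mass is now at most $2$. By (12), these pieces contribute at most $3K_t$. Since $a>1$, we have $6a(t^2+2)+3K_t\le Ka^t$ with $K$ depending only on $a$. ∎

### A.4 Proof of Theorem 3

Condition on the data and put $x_{j,i}'=x_{j,i}/(2a\Lambda_Xmn_j)$. By (5), $\|x_{j,i}'\|\le(c_j/C)^{1/p}/a$. By (3), the signed sum of any $k$ of these vectors from experiment $j$ is a piece of mass $kc_j/C$.

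Since $c_j/C\le1/s$, the samples of each experiment split into pieces with masses in $[1/s,2/s]$ and at most one lighter piece. The total mass is $\sum_jn_jc_j/C\le1$. Lemma 2 and (7) give $\mathbb E\,d_m(\hat h,h^*)\le4aW\Lambda_X\cdot Ka^{\alpha(m,s)}$. ∎

### A.5 Proof of Theorem 4

The weights below are a variant of the repeated averages of [1]. The isolation of one exceptional block in Step 2 is familiar from Tsirelson-type spaces [4, 13, 15]. The proof uses no results from those papers.

Choose $\varepsilon\in(0,1/2]$ with $1+3\varepsilon^2\le a$. This implies $1/a+\varepsilon^2\le1$. Fix an integer $D\ge\max\{1/(1-2\beta),\,2/\beta\}$, and define

$$\gamma=\frac12-\beta,\qquad\delta_t=\frac1{2t^2},\qquad\eta_t=\varepsilon\prod_{r=2}^t\delta_r,\qquad b_t=\varepsilon a^{t-1}\frac{t+1}{2t}.$$

Then $b_1=\eta_1=\varepsilon$. For $t\ge2$, we have $b_t/b_{t-1}=a(1-2\delta_t)$ and $\eta_t\le1/16$.

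**Step 1: weights and norms.** We define nested partitions of the positive integers into intervals, called blocks, together with weights $\omega_t$. The level-1 blocks are singletons, and $\omega_1\equiv\varepsilon$. For $t\ge2$, form the level-$t$ blocks from left to right. A block that starts at $i$ consists of $i^D$ consecutive blocks of level $t-1$, and on it we set

$$\omega_t=\delta_t\,i^{-D\beta}\,\omega_{t-1}.$$

By induction, $\|\omega_t1_B\|_q=\eta_t$ for every level-$t$ block $B$. In particular, $\omega_t\le\eta_t$ everywhere.

For a finitely supported sequence $x$, let $N_0(x)=\|x\|_p$ and

$$N_t(x)=\min_{x=u+v}\Big\{b_t\|u\|_p+\sum_i\omega_t(i)|v(i)|\Big\}\quad(t\ge1),\qquad N(x)=\Big(\sum_{t\ge0}N_t(x)^2\Big)^{1/2}.$$

We have $N_t(x)\le\eta_t\|x\|_1$ for $t\ge1$, and $\sum_t\eta_t^2\le1$. So $N$ is a finite norm, and the coordinate vectors satisfy $N(e_i)^2\le2$.

**Step 2: random sums.** Let $Z=\sum_{l=1}^k\sigma_lx_l$. We show that

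$$\mathbb E\,N(Z)^2\le a^2k^{2\gamma}\sum_lN(x_l)^2.\tag{13}$$

Write $[\![\,\cdot\,]\!]$ for the $L_2$ norm of a real random variable, and put $\xi_t=k^\gamma(\sum_lN_t(x_l)^2)^{1/2}$.

Clarkson's inequality [3] states that, for $1<p\le2$,

$$\tfrac12\big(\|u+v\|_p^q+\|u-v\|_p^q\big)\le\big(\|u\|_p^p+\|v\|_p^p\big)^{q/p}.$$

Apply it one sign at a time, together with Minkowski's inequality in $L_{q/p}$. This bounds the $L_q$ norm of $\|\sum_l\sigma_lu_l\|_p$ by $(\sum_l\|u_l\|_p^p)^{1/p}$. Since $q\ge2$,

$$\Big[\!\!\Big[\,\Big\|\sum_l\sigma_lu_l\Big\|_p\,\Big]\!\!\Big]\le\Big(\sum_l\|u_l\|_p^p\Big)^{1/p}\le k^\gamma\Big(\sum_l\|u_l\|_p^2\Big)^{1/2}.\tag{14}$$

Thus $[\![N_0(Z)]\!]\le\xi_0$ and $[\![N_1(Z)]\!]\le\varepsilon\xi_0$.

Now fix $t\ge2$. Let $Q$ be the level-$t$ block containing $\lfloor k^{1/D}\rfloor$. Let $P$ and $R$ be the sets of indices before and after $Q$. Then $|P|\le k^{1/D}\le k^{2\gamma}$, and every level-$t$ block in $R$ starts beyond $k^{1/D}$. Hence

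$$\|\omega_t1_P\|_2\le\eta_tk^\gamma,\qquad\|\omega_t1_Q\|_q=\eta_t,\qquad\omega_t\le\delta_tk^{-\beta}\omega_{t-1}\ \text{ on }R.$$

By Hölder's inequality, $N_t(Z1_{P\cup Q})\le\eta_tk^\gamma\|Z\|_2+\eta_t\|Z\|_p$. Also $\mathbb E\|Z\|_2^2=\sum_l\|x_l\|_2^2\le\sum_l\|x_l\|_p^2$. Together with (14), this gives

$$[\![N_t(Z1_{P\cup Q})]\!]\le2\eta_t\xi_0\le2\varepsilon\delta_t\xi_0.$$

For the part on $R$, choose decompositions $x_l=u_l+v_l$ attaining $N_{t-1}(x_l)$. Then

$$N_t(Z1_R)\le b_t\Big\|\sum_l\sigma_lu_l\Big\|_p+\delta_tk^{-\beta}\sum_lN_{t-1}(x_l).$$

Since $\|u_l\|_p\le N_{t-1}(x_l)/b_{t-1}$, inequality (14) and Cauchy–Schwarz give

$$[\![N_t(Z1_R)]\!]\le\Big(\frac{b_t}{b_{t-1}}+\delta_t\Big)\xi_{t-1}\le(1-\delta_t)\,a\xi_{t-1}.$$

Adding the two parts and using convexity of the square, we obtain

$$\mathbb E\,N_t(Z)^2\le a^2\xi_{t-1}^2+4\varepsilon^2\delta_t\xi_0^2.$$

Finally, $\sum_{t\ge2}4\delta_t<2$, so

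$$\mathbb E\,N(Z)^2\le(1+3\varepsilon^2)\xi_0^2+a^2\sum_{t\ge1}\xi_t^2\le a^2\sum_{t\ge0}\xi_t^2.$$

This is (13).

**Step 3: the space.** We add one coordinate per level. These coordinates create flat faces of the dual ball, which will supply a common minimizer. Let $\mathcal X$ consist of pairs $(\zeta,x)$ of finitely supported sequences, with

$$\|(\zeta,x)\|=\max\Big\{\big(\|\zeta\|_2^2+N(x)^2\big)^{1/2},\ \ \sup_{t\ge1}\big(\sqrt a\,|\zeta(t)|+\varepsilon N_t(x)\big)\Big\}.$$

Cauchy–Schwarz and $1/a+\varepsilon^2\le1$ give $\|(\zeta,x)\|^2\le a^2\|\zeta\|_2^2+N(x)^2$. For $k$ vectors in the unit ball, (13) then yields

$$\mathbb E\Big\|\sum_l\sigma_l(\zeta_l,x_l)\Big\|^2\le a^2k^{2\gamma}\sum_l\big(\|\zeta_l\|_2^2+N(x_l)^2\big)\le a^2k^{2/p}.$$

So $\mathcal X$ has constant $a$.

**Step 4: points with hidden signs.** Fix $T\ge2$ and write $\omega=\omega_T$. Let $I$ be a finite union of level-$T$ blocks with

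$$V:=\sum_{i\in I}\omega(i)^q\le b_T^q.$$

By Hölder's inequality, $\sum_{i\in I}\omega(i)|x(i)|\le N_T(x)$. For each $\theta\in\{\pm1\}^I$, the functional

$$w^\theta(\zeta,x)=\sqrt a\,\zeta(T)+\varepsilon\sum_{i\in I}\theta_i\,\omega(i)\,x(i)$$

therefore has dual norm at most $1$.

For $i\in I$, let $z_i^\pm$ have label $+1$ and input

$$x_i^\pm=\frac1{2\sqrt a}\,(e_T,\pm\varepsilon e_i).$$

In the norm of $(e_T,\pm\varepsilon e_i)$, the term $t=T$ equals $\sqrt a+\varepsilon^2\omega(i)$. Every other term is at most $\sqrt{1+2\varepsilon^2}\le\sqrt a$. Thus

$$\|x_i^\pm\|=\frac12+\frac{\varepsilon^2\omega(i)}{2\sqrt a}\le1,\qquad w^\theta(x_i^{\theta_i})=\|x_i^{\theta_i}\|.$$

This verifies condition 1 of Lemma 1. The midpoint of $x_i^+$ and $x_i^-$ has norm $1/2$, so every hypothesis satisfies

$$\tfrac12\big(\bar h(z_i^+)+\bar h(z_i^-)\big)\ge\kappa_0\,\omega(i),\qquad\kappa_0=\frac{\varepsilon^2}{4\sqrt a}.$$

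Partition $I$ into its level-2 blocks $B$. On each of them $\omega$ has a constant value $\omega_B$, so condition 2 holds with $\Delta_B=\kappa_0\omega_B$. The input $0$ gives condition 3.

**Step 5: the costs.** Suppose in addition that

$$V\ge1,\qquad\min I\ge s,\qquad|I|\le m.\tag{15}$$

Assign $m_B$ experiments of cost $c_B$ to block $B$, where

$$m_B=\big\lceil|B|\,\omega_B^{q-1}\big\rceil\le|B|,\qquad c_B=\frac{2C\omega_B^q}V.$$

Then $\sum_B|B|c_B=2C$, and

$$m_B\Delta_B\ge\kappa_0|B|\omega_B^q=\frac{\kappa_0V}2\cdot\frac{|B|c_B}C.$$

Lemma 1 gives $\mathcal M\ge\kappa_0V/(2m)$.

It remains to check the costs and estimate $\Lambda$. If $B$ starts at $i$, then $\omega_B\le\eta_Ti^{-D\beta}\le i^{-2}/16$. Consequently $c_B\le C/s$, and

$$\sum_Bm_B\omega_B\le V+\sum_B\omega_B\le2V.$$

Using also $\omega_B^{q-1}\le1/16$, we get

$$\sum_Bm_Bc_B\le\frac C4,\qquad\sum_Bm_B\Big(\frac{c_B}C\Big)^\beta\le2\sqrt2\,V^{1-\beta}.$$

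Give the unassigned experiments sufficiently small positive costs. Then (1) holds, all costs are at most $C/s$, and $m\Lambda\le3V^{1-\beta}$. Therefore

$$\mathcal M\ge\frac{\kappa_0}6\,V^\beta\Lambda.\tag{16}$$

**Step 6: the size of $I$.** Put $s'=s+2D$ and $J=\lfloor(b_T/\eta_T)^q\rfloor$, so that $1\le J\le(2aT^2)^{qT}$. Let $I$ be the union of the $J$ level-$T$ blocks that follow the one containing $s'$. Then $\min I\ge s$ and $b_T^q/2\le V\le b_T^q$. In particular,

$$V^\beta\ge\varepsilon a^{T-1}/4.\tag{17}$$

So there is $T_0\ge2$, depending only on $a$, such that $V\ge1$ whenever $T\ge T_0$.

The functions $A_t$ are increasing, and $A_t(n)\ge2n$. For $n\ge3$,

$$A_{t+1}(n)=A_t(A_{t+1}(n-1))\ge A_t(2n-2)\ge A_t(n+1).\tag{18}$$

It follows that, for $n\ge3$,

$$A_t(A_t(n))\le A_t(A_{t+1}(n))=A_{t+1}(n+1)\le A_{t+2}(n).\tag{19}$$

Define increasing functions by $G_1(i)=i+1$ and $G_{t+1}(i)=G_t^{(i^D)}(i)$. If a level-$t$ block starts at $i$, the next one starts at $G_t(i)$. Hence $\max I\le G_T^{(J+1)}(s')$.

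Let $\phi(i)=2i^D$. We claim that $\phi(G_t(i))\le A_t(\phi(i))$ for all $i\ge2D$. For $t=1$, this follows from $(1+1/i)^D\le2$. Assume the claim for $t$. Since $\phi(i)\le2^{i^D}\le A_t^{(i^D)}(1)$, every $r\ge1$ satisfies

$$\phi\big(G_t^{(r)}(i)\big)\le A_t^{(r)}(\phi(i))\le A_{t+1}(r+i^D).\tag{20}$$

Taking $r=i^D$ proves the claim for $t+1$. Taking $t=T$, $r=J+1$ and $i=s'$ in (20) then gives

$$|I|\le\max I\le A_{T+1}\big(J+1+(s+2D)^D\big).$$

Because $A_3$ is a tower function, there is an integer $r_0=r_0(a,\beta)\ge1$ such that, for all $T\ge2$ and $s\ge3$,

$$(2aT^2)^{qT}+1+(s+2D)^D\le A_3(s+T+r_0-3)\le A_{T+r_0}(s).$$

The last inequality uses (18). By (19), we conclude that $|I|\le A_{T+r_0+2}(s)$.

**Step 7: conclusion.** Set $T=\alpha(m,s)-r_0-3$. If $T\ge T_0$, then $|I|\le A_{\alpha(m,s)-1}(s)<m$, so (15) holds. Inequalities (16) and (17) give $\mathcal M\ge\kappa a^{\alpha(m,s)}\Lambda$.

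Otherwise $\alpha(m,s)<T_0+r_0+3$, and it suffices to bound $\mathcal M/\Lambda$ below by a constant. Apply Step 4 with $T=2$ and with $I=B$ a single level-2 block of size at least $8s$. Then $\omega_B=\eta_2|B|^{-\beta}$. Assign one experiment of cost $2C/|B|$ to this block. Give the others costs small enough that all cost conditions hold and $m\Lambda\le2|B|^{-\beta}$. Lemma 1 gives

$$\mathcal M\ge\frac{\kappa_0\omega_B}{2m}\ge\frac{\kappa_0\eta_2}4\,\Lambda.$$

Decreasing $\kappa$ if necessary completes the proof. ∎

### A.6 Proof of Corollary 1

Normalize so that $\sum_i\|x_i\|^p=1$. Each $\sigma_ix_i$ is a piece of mass $\|x_i\|^p$. Lemma 2 with $m=n$ and $s=3$ gives the upper bound.

For sharpness, take $T$ and $I$ from Steps 6 and 7 with $m=n$ and $s=3$. If $T<T_0$, then $\alpha(n)$ is bounded and one nonzero vector suffices. Otherwise, use the at most $n$ vectors $(0,\omega(i)^{q-1}e_i)$ for $i\in I$. By Step 4, every signed sum of them has norm at least $\sum_{i\in I}\omega(i)^q=V$. The $\ell_p$ sum of their norms is at most $\sqrt2\,V^{1/p}$. The ratio is at least $V^\beta/\sqrt2$, which by (17) is at least a constant multiple of $a^{\alpha(n)}$. ∎
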